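\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\abs}[1]{\vert #1 \vert}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\sprod}[1]{\langle #1 \rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defi}[lem]{Definition}
\newtheorem{rem}[lem]{Remark}
\numberwithin{lem}{section}

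\title{The Price of an Unknown Range: Soft Recovery with Applications in Sparse Blind Deconvolution and Demixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In blind deconvolution and demixing, a $k\times n$ matrix of rank $r$ is observed through rank-one measurements. If the matrix in addition has only $s$ non-zero columns, it has about $r(s+k)$ degrees of freedom, but the known guarantees for efficient recovery of general signals ask for $sk$ measurements. This article shows that for Gaussian rank-one measurements, the two structures decouple. \emph{Any} stable method for recovering the matrix when its range is known can be turned into one which does not know the range, at the price of $O(r^2k)$ additional measurements. This price is optimal among such reductions. As a consequence, column-sparse low-rank matrices are recovered in polynomial time from $O(rs+s\log(n/s)+r^2k)$ measurements, regardless of their condition number and without any dominant entries. In the real rank-one case, $(1+\varepsilon)\delta+O_\varepsilon(k)$ measurements suffice for every norm prior, where $\delta$ is the location of the phase transition of the non-blind problem.
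\end{abstract}

\section{Introduction}

Compressed Sensing is well understood for signals with one structure, such as sparsity or low rank. When two structures are present at once, efficient methods tend to need as many measurements as if there were only one. In this paper, we remove this obstacle for the standard random model of blind deconvolution and demixing. Let us first describe that model.

\subsection{Blind Deconvolution, Demixing and Rank-One Measurements}

Suppose that we observe a sum $\sum_{j=1}^r w_j*x_j$ of circular convolutions of length $m$. The filters lie in a known $k$-dimensional subspace, $\hat w_j=Bh_j$, and the signals are expanded in a known dictionary, $\hat x_j=Az_j$. Write $b_l^*$ and $a_l^T$ for the rows of $B$ and $A$. As in \cite{ARR}, the Fourier coefficients of the observation are then linear in a matrix of rank at most $r$:
\begin{align}\label{eq:model}
y_l=b_l^*Z_0a_l+e_l,\quad l=1,\dots,m,\qquad Z_0=\sum_{j=1}^r h_jz_j^T\in\K^{k,n}.
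\end{align}
Here $\K=\C$, and $e$ is noise. For $\K=\R$ and $r=1$, the same equations describe Compressed Sensing with uncalibrated sensors. We assume throughout that the $a_l$ and $b_l$ are independent Gaussian vectors, as in \cite{AAHJ,CaiZhang,CDDD,LLJB}, and then call \eqref{eq:model} \emph{rank-one measurements}.

If the $z_j$ are supported on a common set of size $s$, then $Z_0$ is \emph{$s$-column sparse}, i.e.\ it has at most $s$ non-zero columns. Methods which only use this property need on the order of $sk$ measurements, although $Z_0$ is described by about $r(s+k)$ numbers.

\subsection{Soft Recovery of the Range and Column Streamlining}

Flinth \cite{Flinth} observed that some features of $Z_0$, among them its range, can be approximately read off from too few measurements for exact recovery. He called this \emph{soft recovery}. To exploit it, he proposed the heuristic \emph{Column Streamlining} algorithm, which alternates between estimating the range and solving an $\ell_{1,2}$-program adapted to the estimate. He gave no convergence guarantee and, arguing with dense Gaussian measurement maps, expected the method to remain at $sk$ measurements.

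This raises a question which has nothing to do with sparsity. If $\ran Z_0$ were known, we would face a problem with a single structure. \emph{How many more measurements are needed when the range is unknown?} For rank-one measurements, we give the following answer.

\begin{itemize}
\item Every stable decoder for the problem with known range, whatever signal model it is built for, can be used without knowing the range at the price of $O(r^2k)$ additional measurements (Theorem \ref{th:main}). This number depends neither on $n$ nor on the singular values of $Z_0$. The algorithm is a corrected form of Column Streamlining.
\item No procedure which uses the decoder as a black box, and calls it fewer than $e^{crk}$ times, can do with $cr^2k$ additional measurements (Proposition \ref{prop:lower}).
\item An $s$-column sparse matrix of rank $r$ is recovered exactly, in polynomial time, from
\begin{align}\label{eq:rate}
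m\geq C\big(rs+s\log(n/s)+r^2k\big)
\end{align}
measurements (Corollary \ref{cor:sparse}). If $r$ is bounded, or if $s\geq rk$, this is the order of the number of degrees of freedom plus the usual term $s\log(n/s)$. For sparse blind deconvolution, it reads $m\gtrsim k+s\log(en/s)$.
\item For $\K=\R$, $r=1$ and an arbitrary norm prior, $(1+\varepsilon)\delta+C_\varepsilon k$ measurements suffice, where $\delta$ is the statistical dimension of the descent cone (Theorem \ref{th:convex}). When $k=o(\delta)$, blind recovery hence succeeds all the way down to the phase transition of non-blind norm minimization.
\end{itemize}

The reason behind these results is that the conditional mean of $\abs{b_l^*Z_0a_l}^2$ given $b_l$ is $b_l^*Z_0Z_0^*b_l$. The magnitudes of the data thus measure a $k\times k$ matrix with the same range as $Z_0$, and $n$ and $s$ have disappeared. This only yields a rough estimate of the range. Our work consists in making the error of the estimate proportional to the error of the current iterate, and in reusing the same few measurements at all scales.

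Let us also say what is not proven. Our results do not apply to dense Gaussian measurement maps, or to a prescribed filter subspace such as the bandlimited one. They hold for each fixed $Z_0$ with high probability, not for all $Z_0$ at once. Finally, the lower bound concerns black-box reductions, so it remains open whether $r^2k$ can be replaced by $rk$ in \eqref{eq:rate}.

\subsection{Related Work on Sparse Blind Deconvolution and Low-Rank, Column-Sparse Recovery}

Combining the nuclear norm with a sparsity-promoting norm does not improve the order of the number of measurements over the better of the two \cite{Oymak}. For sparse blind deconvolution, the guarantees for $\ell_1$- and $\ell_{1,2}$-minimization are of order $sk$ up to logarithms \cite{LingStrohmer,FlinthDemix}; they do allow for a prescribed filter subspace. Hierarchical thresholding also needs the product of the two complexities \cite{FRW}.

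Near-additive bounds have been obtained under further assumptions. Sparse power factorization and its relatives need a signal with a few dominant entries \cite{LWB,GKS,LLJB}. Other approaches need known signs \cite{AAHJ}, several inputs to the same channel \cite{AhmedDemanet}, or a specially designed nested measurement map \cite{BahmaniRomberg,FGJR}. Riemannian thresholding and reweighted least squares are known to converge locally \cite{EKPU,KM}, and the authors of \cite{EKPU} describe efficient recovery from a near-minimal number of measurements, without a given initialization, as largely open. To the best of our knowledge, \eqref{eq:rate} is the first additive guarantee for general sparse signals in the model \eqref{eq:model}, even for $r=1$.

Several ingredients of our proofs have predecessors. In its first iteration, our range estimator is the spectral method of phase retrieval \cite{NJS}, truncated in the spirit of \cite{ChenCandes}. This method was used to estimate a common column space in \cite{VNE}. Magnitudes were used to initialize dense rank-one bilinear recovery in \cite{CDDD}, which is the closest antecedent of our approach. The principle that a sample can be reused if the queries to it have short descriptions comes from adaptive data analysis \cite{Dwork}. Our analysis of convex decoders relies on Gordon's theorem \cite{Gordon} and on Mendelson's small-ball method \cite{Mendelson}.

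\subsection{Outline}
Section \ref{sec:prel} fixes the notation and defines stable decoders. In Section \ref{sec:main}, we prove the soft recovery statement for the range, the reduction and the matching lower bound. Section \ref{sec:appl} applies the reduction to convex decoders. Two routine proofs are deferred to the Appendix.

\section{Preliminaries}\label{sec:prel}

Let $\K\in\{\R,\C\}$ and $1\leq r\leq k$. The ground truth $Z_0\in\K^{k,n}$ has rank at most $r$. Both $Z_0$ and the noise $e$ are fixed before the measurement vectors are drawn. A \emph{Gaussian} vector or matrix has independent standard real or circular complex normal entries $g$, with $\E\abs{g}^2=1$. We put $\beta=\E\abs{g}^4-1$, so that $\beta=2$ for $\K=\R$ and $\beta=1$ for $\K=\C$.

We write $\norm{\cdot}_2$, $\norm{\cdot}_F$, $\norm{\cdot}$ and $\norm{\cdot}_*$ for the Euclidean, Frobenius, operator and nuclear norm, and $\norm{X}_{1,2}$ for the sum of the Euclidean norms of the columns of $X$. Inner products are real, $\sprod{X,X'}=\re\tr(X^*X')$. The projection onto a subspace or closed convex cone $V$ is $\Pi_V$. For vectors of measurements $v\in\K^m$, we use the averaged norms
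\begin{align*}
\abs{v}_1=\frac1m\sum_l\abs{v_l}\ \leq\ \abs{v}_2=\Big(\frac1m\sum_l\abs{v_l}^2\Big)^{1/2}.
\end{align*}
The letters $c,C$ denote positive absolute constants, which may change from line to line. Constants with a subscript depend on that subscript only.

The following definition makes precise what it means to solve the problem when the range is, at least approximately, known.

\begin{defi}
A \emph{decoder} is a map $\calD$ which assigns a matrix $\calD(V,\eta)\in\K^{k,n}$ to each $r$-dimensional subspace $V\subseteq\K^k$ and each $\eta>0$. For $K\geq1$ and $\nu\geq0$, it is \emph{$(K,\nu)$-stable at $Z_0$} if
\begin{align*}
\eta\geq\max\big(\norm{\Pi_{V^\perp}Z_0}_F,\nu\big)\quad\Longrightarrow\quad\norm{\calD(V,\eta)-Z_0}_F\leq K\eta .
\end{align*}
\end{defi}

In applications, the decoder works with measurements of its own, whose noise level is $\nu$. In Section \ref{sec:main}, we do not need to know anything about these.

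\subsection{Standard Facts from High-Dimensional Probability}

We will use the following facts, for which we refer to \cite{Vershynin}.

\textbf{(F1)} If $a,b$ are independent Gaussians and $\Delta$ is Hermitian, the subexponential ($\psi_1$) norms of $b^*Xa$, of $\norm{Xa}_2\norm{X'a}_2$ and of $b^*\Delta b-\tr\Delta$ are at most $C\norm{X}_F$, $C\norm{X}_F\norm{X'}_F$ and $C\norm{\Delta}_F$, respectively. By Bernstein's inequality, an average of $p$ independent real variables with $\psi_1$-norm at most $L$ deviates from its mean by more than $\theta\leq L$ with probability at most $2\exp(-cp\theta^2/L^2)$.

\textbf{(F2)} The unit ball of a $d$-dimensional real normed space has a $\frac14$-net with at most $9^d$ points. The supremum of a seminorm on the ball is at most $\frac43$ times its maximum on the net. Likewise, the Hermitian $k\times k$ matrices of rank at most $2r$ and Frobenius norm one have a $\frac14$-net with at most $e^{Crk}$ points, cf.\ \cite[Lemma 3.1]{CandesPlan}. A difference of two such matrices splits into two orthogonal Hermitian matrices of rank at most $2r$, so here the supremum of a seminorm is at most twice its maximum on the net.

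\textbf{(F3)} If $\Gamma$ is Gaussian, $L$ is a linear map with $\norm{L}\leq1$ and $\Phi$ is convex, then $\E\Phi(L\Gamma)\leq\E\Phi(\Gamma')$, where $\Gamma'$ is Gaussian in the target space. Indeed, $\Gamma'$ is distributed as $L\Gamma$ plus an independent centered variable, and Jensen's inequality applies.

The \emph{statistical dimension} \cite{ALMT} of a closed convex cone $\calC$ is $\delta(\calC)=\E\norm{\Pi_\calC\Gamma}_F^2$, with $\Gamma$ Gaussian. Recall that $\norm{\Pi_\calC\Gamma}_F=\sup\{\sprod{\Gamma,X}:X\in\calC,\norm{X}_F\leq1\}$.

\section{Main Results}\label{sec:main}

In this section, we have $p$ rank-one measurements $(a_l,b_l,y_l)_{l\leq p}$ of $Z_0$ at our disposal. They will be used only to learn the range.

Suppose that we know a matrix $Y$ with $\norm{Y-Z_0}_F\leq\sigma$. Column Streamlining would estimate $\ran Z_0$ by the leading eigenvectors of $YY^*$. We correct this matrix with the help of the residuals. For a parameter $\tau\geq1$, put
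\begin{align*}
u_l=Ya_l,\qquad\rho_l=y_l-b_l^*u_l,\qquad\tilde\rho_l=\rho_l\min\big(1,\tau\sigma/\abs{\rho_l}\big),
\end{align*}
and
\begin{align}\label{eq:M}
M=\frac1p\sum_{l=1}^p\Big(u_lu_l^*+\tilde\rho_l\,b_lu_l^*+\overline{\tilde\rho_l}\,u_lb_l^*+\frac{\abs{\tilde\rho_l}^2}{\beta}(b_lb_l^*-I)\Big).
\end{align}
Let $W(Y,\sigma)$ be the span of orthonormal eigenvectors for the $r$ largest eigenvalues of $M$. Without the clipping of the residuals, $M$ would have mean $Z_0Z_0^*$ for every $Y$. Our soft recovery statement says that $W(Y,\sigma)$ is more accurate than $Y$ by any prescribed factor.

\begin{theo}\label{th:soft}
Let $0<\epsilon\leq\frac14$ and $\tau=C_0\epsilon^{-2}$, with $C_0$ a sufficiently large absolute constant. Fix $Y$ and $\sigma>0$ with $\norm{Y-Z_0}_F\leq\sigma$ and $\abs{e}_2\leq\sigma$. If $p\geq C\tau^6r^2k$, then with probability at least $1-\exp(-cp/(\tau^6r))$, the space $W=W(Y,\sigma)$ obeys
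\begin{align*}
\norm{\Pi_{W^\perp}Z_0}_F\leq\epsilon\sigma .
\end{align*}
\end{theo}

\begin{proof}
By scaling, we may assume that $\sigma=1$.

\textbf{Step 1: A deterministic inequality.} Put $x_l=Z_0a_l$ and $d_l=(Z_0-Y)a_l$, so that $u_l=x_l-d_l$ and $\rho_l=b_l^*d_l+e_l$. With
\begin{align*}
\xi_l=\tilde\rho_lb_l-d_l,\qquad
\Xi_l=\frac{\abs{\tilde\rho_l}^2}{\beta}(b_lb_l^*-I)-d_ld_l^*-\xi_ld_l^*-d_l\xi_l^*,
\end{align*}
the $l$-th term of \eqref{eq:M} equals $x_lx_l^*+\xi_lx_l^*+x_l\xi_l^*+\Xi_l$.

Let $V_0\supseteq\ran Z_0$ have dimension $r$, and set $\widehat\Delta=\Pi_W-\Pi_{V_0}$ and $\widehat E=\Pi_{W^\perp}Z_0$. The definition of $W$ gives $\tr(\widehat\Delta M)\geq0$. Since $\widehat\Delta x_l=-\widehat Ea_l$ and $x_l^*\widehat\Delta x_l=-\norm{\widehat Ea_l}_2^2$, this means that
\begin{align}\label{eq:basic}
\frac1p\sum_l\norm{\widehat Ea_l}_2^2\leq-\frac2p\sum_l\sprod{\widehat Ea_l,\xi_l}+\frac1p\sum_l\tr(\widehat\Delta\Xi_l).
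\end{align}
The matrix $\widehat E$ lies in the fixed space $\mathcal E=\{LZ_0:L\in\K^{k,k}\}$, whose real dimension is at most $2rk$. The matrix $\widehat\Delta$ is Hermitian of rank at most $2r$, with $\norm{\widehat\Delta}\leq1$ and $\norm{\widehat\Delta}_F\leq\sqrt{2r}$.

\textbf{Step 2: The bias.} We claim that for all deterministic $E$ and Hermitian $\Delta$,
\begin{align}\label{eq:bias}
\Big|\frac1p\sum_l\E\sprod{Ea_l,\xi_l}\Big|\leq\frac{C\norm{E}_F}{\tau},\qquad
\Big|\frac1p\sum_l\E\tr(\Delta\Xi_l)\Big|\leq\frac{C\norm{\Delta}}{\tau}.
\end{align}
Let us fix $l$, drop the index and condition on $a$. Write $d=t\hat d$ with $t=\norm{d}_2$ and $\hat d$ a unit vector, and let $g=b^*\hat d$. Then $\rho=tg+e$ and $b=\bar g\hat d+b'$, where $b'$ is centered, independent of $g$, and has covariance $I-\hat d\hat d^*$. Therefore
\begin{align*}
\E(\xi\mid a)=\lambda_1\hat d,\qquad\E(\Xi\mid a)=(\lambda_2-2t\re\lambda_1)\,\hat d\hat d^*,
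\end{align*}
where
\begin{align*}
\lambda_1=\E_g(\tilde\rho\,\bar g)-t,\qquad\lambda_2=\beta^{-1}\E_g\big(\abs{\tilde\rho}^2(\abs{g}^2-1)\big)-t^2 .
\end{align*}
Both numbers vanish if $\tilde\rho$ is replaced by $\rho$, whatever the value of $e$. We distinguish two cases.

If $\abs{e}\leq\tau/2$, clipping occurs only when $\tau<\abs{\rho}\leq2t\abs{g}$. Hence $\abs{\rho-\tilde\rho}\leq(2t\abs{g})^2/\tau$ and $\abs{\rho}^2-\abs{\tilde\rho}^2\leq(2t\abs{g})^3/\tau$. This gives $\abs{\lambda_1}\leq Ct^2/\tau$ and $\abs{\lambda_2}\leq Ct^3/\tau$.

If $\abs{e}>\tau/2$, let $\tilde e$ be the clipped value of $e$. Clipping is $1$-Lipschitz, so $\abs{\tilde\rho-\tilde e}\leq t\abs{g}$ and $\big|\abs{\tilde\rho}^2-\abs{\tilde e}^2\big|\leq2\tau t\abs{g}$. As $\bar g$ and $\abs{g}^2-1$ are centered, we get $\abs{\lambda_1}\leq2t$ and $\abs{\lambda_2}\leq C\tau t+t^2$.

Because of $\abs{e}_2\leq1$, the second case concerns at most $4p/\tau^2$ indices. The fourth moments of $t$ and of $\norm{Ea}_2/\norm{E}_F$ are bounded by an absolute constant. Taking the expectation over $a$ and averaging over $l$ thus proves \eqref{eq:bias}.

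\textbf{Step 3: The fluctuations.} By (F1) and $\abs{\tilde\rho_l}\leq\tau$, the variables $\sprod{Ea_l,\xi_l}$ and $\tr(\Delta\Xi_l)$ have $\psi_1$-norms at most $C\tau\norm{E}_F$ and $C\tau^2\norm{\Delta}_F$. We apply Bernstein's inequality with $\theta=1/\tau$ on a net of the unit ball of $\mathcal E$, and with $\theta=1/(\tau\sqrt r)$ on the net of Hermitian matrices from (F2). Except with probability $\exp(Crk-cp/(\tau^6r))$, we obtain
\begin{align}\label{eq:fluct}
\begin{split}
\Big|\frac1p\sum_l\big(\sprod{Ea_l,\xi_l}-\E\sprod{Ea_l,\xi_l}\big)\Big|&\leq\frac{2\norm{E}_F}{\tau},\\
\Big|\frac1p\sum_l\big(\tr(\Delta\Xi_l)-\E\tr(\Delta\Xi_l)\big)\Big|&\leq\frac{2\norm{\Delta}_F}{\tau\sqrt r}
\end{split}
\end{align}
simultaneously for all $E\in\mathcal E$ and all Hermitian $\Delta$ of rank at most $2r$.

Furthermore, the rows of all $E\in\mathcal E$ lie in one space of dimension at most $r$. A $p\times r$ Gaussian has smallest singular value at least $\sqrt{p/2}$, except with probability $e^{-cp}$. In that case $\frac1p\sum_l\norm{Ea_l}_2^2\geq\frac12\norm{E}_F^2$ on $\mathcal E$.

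Inserting this, \eqref{eq:bias} and \eqref{eq:fluct} into \eqref{eq:basic} yields
\begin{align*}
\tfrac12\norm{\widehat E}_F^2\leq\frac C\tau\norm{\widehat E}_F+\frac C\tau .
\end{align*}
Hence $\norm{\widehat E}_F\leq C/\sqrt\tau\leq\epsilon$. The assumption on $p$ gives the stated probability.
\end{proof}

Note that the proof does not use a spectral gap, in contrast to arguments based on the $\sin\theta$-theorem. Directions in which $Z_0$ is much smaller than $\sigma$ may be missed, but they are found later, when $\sigma$ has decreased. This is why no condition number will appear.

\subsection{Reusing the Measurements}

Theorem \ref{th:soft} concerns a fixed $Y$, whereas our iterates will depend on the measurements. We cannot afford a union bound over all $Y$, since $p$ does not grow with $n$. Instead, we round the subspace before handing it to the decoder, so that only $e^{O(rk)}$ subspaces can occur at each scale $\sigma$. The rounding must be fine in the directions where $Z_0$ is large and coarse in those where it is small.

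Let $c_0$ be a small absolute constant. A \emph{$\theta$-rounding} of $G\in\K^{k,r}$ is a matrix $G'$ with $\norm{G'-G}\leq\theta$ whose entries have real and imaginary parts in $c_0\theta k^{-1/2}\mathbb Z$. Lemma \ref{lem:lattice} in the Appendix shows that $\theta$-roundings are easy to find, and that a Frobenius ball of radius $L\theta\sqrt r$, $L\geq1$, contains at most $(CL)^{2rk}$ points of this lattice.

Given $Y$, $\sigma$, $\epsilon$ and an $r$-dimensional space $W$, we proceed as follows. Let the columns of $H$ be an orthonormal basis of $W$, and let $\Omega$ be a $\frac12$-rounding of $H$. Put
\begin{align*}
F=\Big(\Pi_WYY^*\Pi_W+\frac{\sigma^2}{r}\Pi_W\Big)^{1/2},
\end{align*}
and let $G$ be an $(\epsilon\sigma/\sqrt r)$-rounding of $F\Omega$. We call $V=\ran G$ a \emph{rounded version} of $W$.

\begin{lem}\label{lem:round}
Let $0<\epsilon\leq\frac14$ and $\sigma>0$. There is a family $\calV(\sigma)$ of at most $(C/\epsilon)^{2rk}$ subspaces of dimension $r$, depending only on $Z_0$, $\sigma$ and $\epsilon$, with the following property. If $\norm{Y-Z_0}_F\leq\sigma$ and $\norm{\Pi_{W^\perp}Z_0}_F\leq\epsilon\sigma$, then every rounded version $V$ of $W$ belongs to $\calV(\sigma)$ and obeys
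\begin{align*}
\norm{\Pi_{V^\perp}Z_0}_F\leq5\epsilon\sigma .
\end{align*}
\end{lem}

\begin{proof}
We have $F\Omega=FH(H^*\Omega)$ and $\norm{H^*\Omega-I}\leq\frac12$. The smallest singular value of $F\Omega$ is thus at least $\sigma/(2\sqrt r)$, so $G$ has rank $r$.

Let $F^\dagger$ be the pseudoinverse of $F$, and put $X=(H^*\Omega)^{-1}H^*F^\dagger Z_0$. Then $F\Omega X=\Pi_WZ_0$. From the definition of $F$, we read off $\norm{F^\dagger Y}_F^2\leq\tr\Pi_W=r$ and $\norm{F^\dagger}\leq\sqrt r/\sigma$. Hence $\norm{F^\dagger Z_0}_F\leq2\sqrt r$ and $\norm{X}_F\leq4\sqrt r$. Consequently,
\begin{align*}
\norm{\Pi_{V^\perp}Z_0}_F\leq\norm{Z_0-GX}_F\leq\norm{\Pi_{W^\perp}Z_0}_F+\norm{G-F\Omega}\norm{X}_F\leq5\epsilon\sigma .
\end{align*}

It remains to count. Since $\norm{\Omega}_F\leq\frac32\sqrt r$, the matrix $\Omega$ lies in a fixed set with at most $C^{2rk}$ elements. Put $F_0=(Z_0Z_0^*)^{1/2}$. The Araki--Yamagami inequality \cite{AY} states that $\norm{(SS^*)^{1/2}-(S_0S_0^*)^{1/2}}_F\leq\sqrt2\norm{S-S_0}_F$. For the block matrices $S=[\Pi_WY,\ \sigma r^{-1/2}\Pi_W]$ and $S_0=[Z_0,\ 0]$, it gives
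\begin{align*}
\norm{F-F_0}_F\leq\sqrt2\,\big(\sigma^2+\epsilon^2\sigma^2+\sigma^2\big)^{1/2}\leq3\sigma .
\end{align*}
As $\norm{\Omega}\leq\frac32$, we get $\norm{G-F_0\Omega}_F\leq\epsilon\sigma+\frac92\sigma\leq5\sigma$. For each $\Omega$, the matrix $G$ is therefore a lattice point in a fixed ball, and there are at most $(C/\epsilon)^{2rk}$ of those. Let $\calV(\sigma)$ consist of the $r$-dimensional ranges of all these matrices.
\end{proof}

\subsection{The Reduction}

We can now formulate the algorithm and the main result of this paper.

\begin{algorithm}[h]
\caption{Corrected Column Streamlining}\label{alg:ccs}
\KwData{Rank-one measurements $(a_l,b_l,y_l)_{l\leq p}$, a rank $r$, a $(K,\nu)$-stable decoder $\calD$, a positive bound $\sigma\geq\norm{Z_0}_F$ and a number of iterations $T$.}
\KwResult{An estimate $Y_T$ of $Z_0$.}
Set $\epsilon=1/(10K)$, $\sigma_q=\max(2^{-q}\sigma,K\nu)$ and $Y_0=0$.

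\For{$q=0,\dots,T-1$}{
\nl $W_q\leftarrow W(Y_q,\sigma_q)$, with $\tau$ as in Theorem \ref{th:soft}.

\nl $V_q\leftarrow$ a rounded version of $W_q$, formed with $Y_q$, $\sigma_q$ and $\epsilon$.

\nl $Y_{q+1}\leftarrow\calD(V_q,\sigma_{q+1}/K)$.
}
\end{algorithm}

\begin{theo}\label{th:main}
Let $Z_0\in\K^{k,n}$ have rank at most $r$, let $\calD$ be any fixed decoder which is $(K,\nu)$-stable at $Z_0$, and let $\abs{e}_2\leq\nu$. If
\begin{align*}
p\geq C_K\,r^2k,
\end{align*}
then with probability at least $1-T\exp(-c_Kp/r)$, the iterates of Algorithm \ref{alg:ccs} obey
\begin{align*}
\norm{Y_q-Z_0}_F\leq\max(2^{-q}\sigma,K\nu),\qquad q=0,\dots,T .
\end{align*}
The constants $C_K$ and $1/c_K$ are bounded by a polynomial in $K$.
\end{theo}

\begin{proof}
Define $\mathcal Y_0=\{0\}$ and $\mathcal Y_{q+1}=\{\calD(V,\sigma_{q+1}/K):V\in\calV(\sigma_q)\}$. These sets do not depend on the measurements, and each of them has at most $(CK)^{2rk}$ elements. We apply Theorem \ref{th:soft} to all pairs $(Y,\sigma_q)$ with $q<T$, $Y\in\mathcal Y_q$ and $\norm{Y-Z_0}_F\leq\sigma_q$. This is allowed, since $\abs{e}_2\leq\nu\leq\sigma_q$. The probability that its conclusion fails for some pair is at most
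\begin{align*}
T(CK)^{2rk}\exp\big(-cp/(\tau^6r)\big)\leq T\exp(-c_Kp/r).
\end{align*}

Suppose that it fails for none. We show by induction that $Y_q\in\mathcal Y_q$ and $\norm{Y_q-Z_0}_F\leq\sigma_q$. This is clear for $q=0$. If it holds for $q$, then $\norm{\Pi_{W_q^\perp}Z_0}_F\leq\epsilon\sigma_q$. Lemma \ref{lem:round} gives $V_q\in\calV(\sigma_q)$, so that $Y_{q+1}\in\mathcal Y_{q+1}$. It also gives
\begin{align*}
\norm{\Pi_{V_q^\perp}Z_0}_F\leq5\epsilon\sigma_q=\frac{\sigma_q}{2K}\leq\frac{\sigma_{q+1}}K .
\end{align*}
Since moreover $\sigma_{q+1}/K\geq\nu$, stability implies $\norm{Y_{q+1}-Z_0}_F\leq\sigma_{q+1}$.
\end{proof}

\begin{rem}
The failure probability is small for $T$ up to $\exp(c_Kp/(2r))$, so that in the noiseless case, the attainable error is doubly exponentially small. Only the logarithm of $\sigma$ enters the number of iterations, whence a crude bound on $\norm{Z_0}_F$ is enough. A decoder built from other, independent measurements is covered by conditioning on them.
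\end{rem}

\subsection{The Price $r^2k$ Cannot Be Lowered}

A subspace is described by about $rk$ numbers, so one could suspect the second factor $r$ to be an artifact of the proof. It is not.

\begin{prop}\label{prop:lower}
There is a $c>0$ such that the following holds whenever $k\geq r/c$, $p\leq cr^2k$, $T\leq e^{crk}$, and $n$ is large enough in terms of $k$, $r$ and $p$. Consider any randomized procedure which sees $p$ noiseless rank-one measurements, calls a decoder at most $T$ times and outputs a matrix $Y$. Then there are a matrix $Z_0$ of rank $r$ with $\norm{Z_0}_F\leq2$ and a decoder which is $(2,0)$-stable at $Z_0$ such that $\norm{Y-Z_0}_F\geq\frac14\norm{Z_0}_F$ with probability at least $\frac12$.
\end{prop}

\begin{proof}
We draw $Z_0=H_0X_0$ at random. Here $H_0$ is uniformly distributed among the $k\times r$ matrices with orthonormal columns, and $\sqrt{rn}\,X_0$ is an independent Gaussian. Call $V$ a \emph{hit} if $\norm{\Pi_{V^\perp}Z_0}_F<\frac12\norm{Z_0}_F$. The decoder which returns $Z_0$ on hits, and $0$ otherwise, is $(2,0)$-stable.

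Run the procedure with every call answered by $0$. Let $V_1,\dots,V_T$ be the subspaces it submits, and let $V_{T+1}$ be spanned by the $r$ leading left singular vectors of its output $Y$. If none of them is a hit, this run coincides with the true one. The procedure then fails, since $\norm{\Pi_{V_{T+1}^\perp}Z_0}_F\leq2\norm{Y-Z_0}_F$.

As $n\to\infty$, we have $rX_0X_0^*\to I$ in probability. With probability $1-o(1)$, therefore, $\norm{Z_0}_F\leq2$ and every hit satisfies $\norm{\Pi_VH_0}_F^2\geq r/2$. Let $\mathcal H$ be the event that some $V_j$ satisfies this last inequality. It suffices to prove that $\mathcal H$ has probability at most $\frac18+o(1)$, as the claim then follows by averaging over $Z_0$.

Given the $a_l$, the vectors $X_0a_1,\dots,X_0a_p$ are jointly normal, and their joint covariance converges to $I/r$ in probability. Up to an error $o(1)$ in total variation, we may hence replace them by independent normal vectors of covariance $I/r$, independent of $H_0$ and of all $a_l,b_l$. Call the resulting law $\mathbb P$. Under $\mathbb P$, the $y_l$ are conditionally independent and normal, with variances $\chi_l=\norm{H_0^*b_l}_2^2/r$. Let $\mathbb Q$ be the law under which they have variance $1$ instead.

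The variable $\chi_l$ has a Gamma distribution with mean $1$ and shape $r/\beta$, so that $\E\log\chi_l\geq-\beta/r$. The relative entropy thus obeys
\begin{align*}
\mathrm{KL}(\mathbb P\,\Vert\,\mathbb Q)=\frac p\beta\,\E(\chi_1-1-\log\chi_1)\leq\frac pr .
\end{align*}
Under $\mathbb Q$, the $V_j$ are independent of $H_0$. For fixed $V$, the function $\norm{\Pi_VH_0}_F$ of $H_0$ is $1$-Lipschitz, with mean at most $r/\sqrt k\leq\sqrt r/2$. By concentration of the Haar measure \cite[Ch.~5]{Meckes}, it exceeds $\sqrt{r/2}$ with probability at most $e^{-c_1rk}$, for an absolute $c_1>0$. Hence $\mathbb Q(\mathcal H)\leq(T+1)e^{-c_1rk}$. The data processing inequality now gives
\begin{align*}
\mathbb P(\mathcal H)\leq\frac{\mathrm{KL}(\mathbb P\,\Vert\,\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal H))}\leq\frac{2c}{c_1-2c}\leq\frac18,
\end{align*}
provided $c$ is small enough.
\end{proof}

\section{How to Utilize Soft Recovery of the Range}\label{sec:appl}

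We now return to the problem \eqref{eq:model} with $m$ measurements in total. We reserve $p$ of them for Algorithm \ref{alg:ccs}, and build a decoder from the other $m'=m-p$. For the latter, we write $\calA(Z)=(b_l^*Za_l)_l$ and $y'=\calA(Z_0)+e'$.

\subsection{General Convex Priors}

Write $Z_0=H_0X_0$, where $H_0\in\K^{k,r}$ has orthonormal columns. Let the second structure be promoted by a norm $f$ on $\K^{r,n}$ with $f(OX)=f(X)$ for all unitary $O\in\K^{r,r}$. The $\ell_{1,2}$-norm is an example, and for $r=1$, every norm is. Let $\calC$ be the closed descent cone of $f$ at $X_0$, i.e.\ the closure of the cone generated by $\{X:f(X_0+X)\leq f(X_0)\}$. Its statistical dimension $\delta=\delta(\calC)$ measures the difficulty of the problem with known range.

Given $V$ and $\eta$, we choose an orthonormal basis $H$ of $V$ and a solution $\widehat X$ of
\begin{align}
\min f(X)\text{ subject to }\abs{\calA(HX)-y'}_1\leq4\eta, \tag{$\mathcal P_{f,V}$}
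\end{align}
both by a fixed rule, and put $\calD_f(V,\eta)=H\widehat X$. If the program is infeasible, we return $0$.

\begin{lem}\label{lem:stable}
Suppose that $\abs{e'}_2\leq\nu$ and that, for some $\gamma>0$,
\begin{align}
\abs{\calA(LX_0)}_1&\leq2\norm{LX_0}_F&&\text{for all }L\in\K^{k,r},\label{eq:upper}\\
\abs{\calA(HX)}_1&\geq\gamma\norm{X}_F&&\text{for all }X\in\calC\text{ and all $H$ with }H^*H=I.\label{eq:lower}
\end{align}
Then $\calD_f$ is $(8/\gamma+2,\nu)$-stable at $Z_0$.
\end{lem}

\begin{proof}
Let $\eta\geq\max(\norm{\Pi_{V^\perp}Z_0}_F,\nu)$. By the invariance of $f$, the set of possible outputs does not depend on the basis $H$. By the polar decomposition, we may thus assume that $S=H^*H_0$ is positive semidefinite. Since $\norm{S}\leq1$,
\begin{align*}
(H-H_0)^*(H-H_0)=2(I-S)\preceq2(I-S^2)=2H_0^*\Pi_{V^\perp}H_0 .
\end{align*}
It follows that $\norm{HX_0-Z_0}_F\leq\sqrt2\eta$. Now \eqref{eq:upper} gives $\abs{\calA(HX_0)-y'}_1\leq(2\sqrt2+1)\eta$, so $X_0$ is feasible. Hence $\widehat X-X_0\in\calC$ and $\abs{\calA(H(\widehat X-X_0))}_1\leq8\eta$. By \eqref{eq:lower}, $\norm{\widehat X-X_0}_F\leq8\eta/\gamma$, and the triangle inequality finishes the proof.
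\end{proof}

The proof only needs a feasible point with $f(\widehat X)\leq f(X_0)$. Since $(1-t)X_0$ is feasible for $t=\min(1,\eta/(20\sigma))$, it suffices to minimize $f$ to relative accuracy $t$.

To verify \eqref{eq:lower}, we use the following small-ball estimate, which is proven in the Appendix.

\begin{lem}\label{lem:smallball}
Let $\calK\subseteq\K^{k,n}$ consist of matrices of Frobenius norm one, and put $w(\calK)=\E\sup_{Z\in\calK}\abs{\sprod{\Gamma,Z}}$ with $\Gamma$ Gaussian. If $m'\geq C(w(\calK)^2+k)$, then $\inf_{Z\in\calK}\abs{\calA(Z)}_1\geq c$ with probability at least $1-e^{-cm'}$.
\end{lem}

\begin{theo}\label{th:convex}
Let $f$ and $\delta$ be as above, and let $\abs{e}_2\leq\nu$.
\begin{enumerate}
\item[(i)] Suppose that $m\geq C(\delta+r^2k)$, and let $p=\lfloor m/2\rfloor$. Run Algorithm \ref{alg:ccs} with the decoder $\calD_f$, a suitable absolute constant $K$ and noise level $C\nu$. With probability at least $1-(T+1)e^{-cm/r}$,
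\begin{align*}
\norm{Y_q-Z_0}_F\leq\max(2^{-q}\sigma,C\nu),\qquad q=0,\dots,T .
\end{align*}
\item[(ii)] Let $\K=\R$, $r=1$ and $0<\varepsilon\leq1$. With $p=\lfloor\varepsilon m/4\rfloor$ and all constants depending on $\varepsilon$, the same is true as soon as
\begin{align*}
m\geq(1+\varepsilon)\delta+C_\varepsilon k .
\end{align*}
\end{enumerate}
\end{theo}

\begin{proof}
On each of the two groups of measurements, the averaged norm of the noise is at most $C\nu$ in (i), and at most $C_\varepsilon\nu$ in (ii). It suffices to prove \eqref{eq:upper} and \eqref{eq:lower} with a constant $\gamma$ and with failure probability exponentially small in $m$. We may then condition on $\calA$ and apply Lemma \ref{lem:stable} and Theorem \ref{th:main}.

The matrices $LX_0$ form a space of real dimension at most $2rk$. For a fixed $Z$ in its unit ball, $\E\abs{\calA(Z)}_1\leq1$, so (F1) gives $\abs{\calA(Z)}_1\leq\frac32$ except with probability $2e^{-cm'}$. Together with (F2), this proves \eqref{eq:upper}. We turn to \eqref{eq:lower}.

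\textbf{Case (i).} We apply Lemma \ref{lem:smallball} to $\calK=\{HX:H^*H=I,\ X\in\calC,\ \norm{X}_F=1\}$. Consider the random seminorm
\begin{align*}
N(L)=\sup_{X\in\calC,\ \norm{X}_F\leq1}\abs{\sprod{\Gamma,LX}}\leq\norm{\Pi_\calC(L^*\Gamma)}_F+\norm{\Pi_\calC(-L^*\Gamma)}_F
\end{align*}
on $\K^{k,r}$. For fixed $L$ with $\norm{L}\leq1$, it is a $1$-Lipschitz function of $\Gamma$, and its mean is at most $2\sqrt\delta$ by (F3). Gaussian concentration, applied on a $\frac14$-net of the unit ball of the operator norm, gives
\begin{align*}
w(\calK)\leq\E\sup_{\norm{L}\leq1}N(L)\leq C\big(\sqrt\delta+\sqrt{rk}\big).
\end{align*}
Thus \eqref{eq:lower} holds with an absolute constant $\gamma$.

\textbf{Case (ii).} Now $H=h$ is a unit vector, $X$ is a row vector, and $\calA(hX)_l=(b_l^Th)(Xa_l)$. We have $m'\geq(1+\varepsilon/2)\delta$, and hence $\sqrt\delta\leq(1-\varepsilon/8)\sqrt{m'}$. For a fixed index set $J$, Gordon's theorem \cite{Gordon} states that with probability at least $1-e^{-t^2/2}$,
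\begin{align*}
\Big(\sum_{l\in J}(Xa_l)^2\Big)^{1/2}\geq\sqrt{\abs{J}-1}-\sqrt\delta-t\qquad\text{for all unit vectors }X\in\calC .
\end{align*}
Take $t=\varepsilon\sqrt{m'}/32$ and $\abs{J}\geq(1-\theta)m'$, where $\theta\leq\varepsilon/64$. For $m'\geq64/\varepsilon$, the right-hand side is at least $\varepsilon\sqrt{m'}/16$. There are at most $(e/\theta)^{\theta m'}$ such sets $J$. If $\theta=\theta(\varepsilon)$ is small enough, the bound therefore holds for all of them, except with probability $e^{-c_\varepsilon m'}$.

On this event, each unit vector $X\in\calC$ has $\abs{Xa_l}\geq\varepsilon/16$ for more than $\theta m'$ indices. Otherwise, the remaining indices would form a set $J$ violating the bound.

Next, for fixed $h$, the event $\abs{b_l^Th}<\theta/4$ has probability at most $\theta/4$. Slabs in $\R^k$ have VC dimension $O(k)$. By the uniform law of large numbers \cite[Ch.~8]{Vershynin} and the bounded differences inequality, the following thus holds for $m'\geq Ck/\theta^2$, except with probability $e^{-c\theta^2m'}$: for every unit vector $h$, at most $\theta m'/2$ indices have $\abs{b_l^Th}<\theta/4$.

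For every pair $(h,X)$, at least $\theta m'/2$ indices now satisfy $\abs{\calA(hX)_l}\geq\varepsilon\theta/64$. This is \eqref{eq:lower} with $\gamma=\varepsilon\theta^2/128$.
\end{proof}

\begin{rem}
Suppose that in (ii), the vector $H_0$ is revealed to us. Dividing by $b_l^TH_0$ then leaves an ordinary Gaussian Compressed Sensing problem. For large $\delta$, minimization of $f$ fails on that problem with high probability when $m\leq(1-\varepsilon)\delta$ \cite{ALMT}. If $k=o(\delta)$, not knowing the sensor gains hence does not even change the leading constant.
\end{rem}

\subsection{Column-Sparse Matrices of Low Rank}

For column-sparse matrices, we can pass from convergence to exact recovery. We do so with the last two steps of the NAST algorithm of \cite{Flinth}, namely thresholding and nuclear norm minimization.

\begin{cor}\label{cor:sparse}
Let $Z_0\neq0$ be $s$-column sparse and of rank at most $r$, let $f=\norm{\cdot}_{1,2}$, and suppose that
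\begin{align*}
m\geq C\big(rs+s\log(n/s)+r^2k\big).
\end{align*}
Then the conclusion of Theorem \ref{th:convex}(i) holds. Suppose further that $e=0$, $\nu=0$ and $T>\log_2(2\sigma/\zeta)$, where $\zeta$ is the smallest norm of a non-zero column of $Z_0$. Let $\widehat S$ index the $s$ largest columns of $Y_T$. With probability at least $1-(T+2)e^{-cm/r}$, the matrix $Z_0$ is the unique solution of
\begin{align*}
\min\norm{Z}_*\text{ subject to }\supp Z\subseteq\widehat S,\ \calA(Z)=y',
\end{align*}
where $\supp Z$ is the set of indices of the non-zero columns.
\end{cor}

\begin{proof}
For every $t\geq0$, we have $\delta\leq\E\dist(\Gamma,t\,\partial f(X_0))^2$ \cite{ALMT}. Evaluating this column by column, with $g\in\K^r$ Gaussian, gives
\begin{align*}
\delta\leq s(r+t^2)+n\,\E(\norm{g}_2-t)_+^2 .
\end{align*}
The norm $\norm{g}_2$ exceeds $\sqrt r+u$ with probability at most $e^{-u^2/2}$. For $t=\sqrt r+\sqrt{2\log(n/s)}$, the last expectation is therefore at most $2s/n$. Thus $\delta\leq s(3r+4\log(n/s)+2)$, and Theorem \ref{th:convex}(i) applies.

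In the noiseless case, we obtain $\norm{Y_T-Z_0}_F<\zeta/2$, so $\widehat S\supseteq\supp Z_0$. If $Z_0+Z$ solves the nuclear norm program, then $Z$ is $s$-column sparse, $\calA(Z)=0$ and $\norm{Z_0+Z}_*\leq\norm{Z_0}_*$. The last inequality implies $\norm{Z}_*\leq2\sqrt{2r}\norm{Z}_F$ \cite{RFP}.

Let $\calK$ be the set of $s$-column sparse matrices with Frobenius norm one and nuclear norm at most $2\sqrt{2r}$. For a fixed support $S$, the supremum of $\abs{\sprod{\Gamma,Z}}$ has mean at most $2\sqrt{2r}\,\E\norm{\Gamma_S}\leq C\sqrt{r(k+s)}$. By Gaussian concentration, the maximum over all supports adds at most $C\sqrt{s\log(en/s)}$. Lemma \ref{lem:smallball} thus shows that $\calK$ does not meet the kernel of $\calA$, so $Z=0$.
\end{proof}

The whole procedure consists of $T$ second-order cone programs, $O(T)$ eigendecompositions and roundings, and one semidefinite program.

\appendix
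\section{Appendix}

We first establish the two properties of $\theta$-roundings used in Section \ref{sec:main}.

\begin{lem}\label{lem:lattice}
If $c_0$ is small enough, a $\theta$-rounding of any $G\in\K^{k,r}$ is found by randomized rounding after an expected number of at most two trials. For $L\geq1$, a Frobenius ball of radius $L\theta\sqrt r$ contains at most $(CL)^{2rk}$ matrices whose entries have real and imaginary parts in $c_0\theta k^{-1/2}\mathbb Z$.
\end{lem}

\begin{proof}
Put $\mu=c_0\theta k^{-1/2}$. Round each real coordinate of $G$ independently to one of its two neighbours in $\mu\mathbb Z$, in such a way that the error has mean zero. The error matrix has independent centered entries of modulus at most $\sqrt2\mu$. Since $r\leq k$, its expected operator norm is at most $C\mu\sqrt k\leq\theta/2$ \cite[Ch.~4]{Vershynin}. By Markov's inequality, a trial succeeds with probability at least $\frac12$, and success can be checked.

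Let $d\in\{rk,2rk\}$ be the real dimension of $\K^{k,r}$. The cubes of side $\mu$ centered at the lattice points in the ball have disjoint interiors, and they lie in a ball of radius $2L\theta\sqrt r$. That ball has volume at most $(CL\theta\sqrt{r/d})^d$. Dividing by $\mu^d$ gives the claim.
\end{proof}

Finally, we prove the small-ball estimate.

\begin{proof}[Proof of Lemma \ref{lem:smallball}]
Let $\phi(t)=\min(\abs{t},1)$. For $\norm{Z}_F=1$, the variable $\re(b^*Za)$ has second moment at least $\frac12$ and fourth moment at most $C$. By the Paley--Zygmund inequality, $\E\phi(\re(b^*Za))\geq c_1$ for an absolute $c_1>0$. The bounded differences inequality, symmetrization and the contraction principle show that with probability at least $1-e^{-cm'}$,
\begin{align*}
\inf_{Z\in\calK}\abs{\calA(Z)}_1\geq\inf_{Z\in\calK}\frac1{m'}\sum_l\phi\big(\re(b_l^*Za_l)\big)\geq\frac{c_1}2-\frac C{m'}\,\E\sup_{Z\in\calK}\Big|\Big\langle\sum_lb_la_l^*,Z\Big\rangle\Big| .
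\end{align*}
Here the random signs have been absorbed into the symmetric vectors $a_l$.

Given the $b_l$, the matrix $\sum_lb_la_l^*$ is distributed as $S\Gamma$, with $S=(\sum_lb_lb_l^*)^{1/2}$. By (F3), the expectation above is at most $\E\norm{S}\,w(\calK)\leq C\sqrt{m'}\,w(\calK)$, where we used $m'\geq k$. The right-hand side is therefore at least $c_1/4$ under the assumption on $m'$.
\end{proof}

\end{document}
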